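# Moment-Preserving Buffers and the Memory–Regret Trade-off in Kernelized Online Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online pairwise learner is charged for pairing each new example with every earlier one, but it can store only a few of them. AlQuabeh, Mukhoty and Gu (2023) proposed keeping one sample per cluster and bounded the regret by the variance of the resulting gradient. Their theorem needs i.i.d. data, or a model that is independent of the buffer it was trained on. We remove both conditions and determine how much clustering can help.

Our buffer preserves the low-order moments of each cluster exactly. For the Gaussian kernel on a bounded set in fixed dimension and a convex loss of smoothness order $r$, it stores $O(N\log T)$ examples and gives regret $O(\sqrt T)+\tilde O(T\rho_N^{\,r}/\sqrt N)$. Here $\rho_N$ is the radius needed to cover the stream by $N$ balls. The bound holds with high probability against an adaptive adversary. For every compact input set, we prove a lower bound for all learners with $S$ bits of memory that matches it up to logarithmic factors in regret and memory. On a full-dimensional set in $\mathbb R^d$, the minimax regret is $\tilde\Theta(\sqrt T+TS^{-1/2-r/d})$.

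## 1 Introduction

AUC maximization, bipartite ranking and metric learning all evaluate a model on pairs of examples. In their online form, the loss of round $t$ is an average over $t-1$ pairs. Exact gradient descent therefore stores the whole stream and computes $\Theta(T^2)$ gradients.

The usual remedy is a buffer of $s$ past examples (Zhao et al., 2011). The difficulty is that the model is trained on the buffer, so the buffer gradient at that model is biased. Kar et al. (2013) handled this dependence and obtained regret $\tilde O(\sqrt T+T/\sqrt s)$ with a uniform sample. Their bound reaches $\sqrt T$ only when the buffer is about as large as the stream.

AlQuabeh et al. (2023) combined a stratified buffer with random Fourier features (RFFs). Their main theorem bounds the regret against the best hypothesis $w^*$ by

$$\frac M2T\|w^*\|_1^2\delta^2+\frac{\|\bar w^*\|^2}{2\eta}+\eta\sum_t\mathbb V(u_t). \tag{1}$$

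Here $\delta$ is the kernel approximation error, $\bar w^*$ is the best model in the feature space, and $\mathbb V(u_t)$ is the variance of the buffer gradient. They deduce regret $O(\sqrt T)$ with $O(\sqrt T\log T)$ features. For streams that are not i.i.d., they assume that the model and the buffer are independent. This leaves open what stratification achieves on a general stream, and whether one sample per cluster is a good use of memory. We answer both questions (Table 1).

**Table 1.** All-pairs regret with $s$ stored examples or $S$ stored bits, for inputs in $\mathbb R^d$.

| Result | Stream | Features | Regret |
|---|---|---|---|
| Kar et al. (2013) | non-adaptive | linear model | $\tilde O(\sqrt T+Ts^{-1/2})$ |
| AlQuabeh et al. (2023) | i.i.d., or independence assumed | $O(\sqrt T\log T)$ | $O(\sqrt T)$ |
| Theorem 4 | arbitrary, adaptive | $O(\log^dT)$ | $O(\sqrt T)+\tilde O(Ts^{-1/2-r/d})$ |
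| Theorem 9, any learner | non-adaptive | any | $\Omega(\sqrt T+TS^{-1/2-r/d})$ |

Our contributions are the following.

- We give an algorithm whose regret bound needs no independence assumption. It improves the rate $T/\sqrt s$ by a power of $s$ and adapts to the covering numbers of the stream.
- We prove a matching lower bound for every input set and every smoothness order. It applies to any use of memory, including methods that keep no buffer.
- For RFFs and general shift-invariant kernels, we prove a counterpart of (1) for arbitrary fixed streams, with constants that do not depend on the dimension.

Section 2 fixes the setting and Section 3 describes the method. Section 4 states the regret bounds, Section 5 reviews related work, and Section 6 concludes. The proofs are in Appendix A.

## 2 Problem Setting

Let $\mathcal X$ be a compact subset of the closed unit ball $\mathbb B\subset\mathbb R^d$. Let $\mathcal Y$ be a finite label set containing $\pm1$, and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $\mathcal G$. Fix a norm bound $B>0$ and a horizon $T\ge2$. For examples $z=(x,y)$ and $z'=(x',y')$, the loss is

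$$\ell(f,z,z')=\varphi\big(f(x),f(x'),z,z'\big),$$

where $\varphi(u,u',z,z')$ is defined for $u,u'\in[-3B,3B]$ and $z,z'\in\mathbb B\times\mathcal Y$. This covers pointwise hypotheses with a pairwise loss. It also covers the pairwise kernel of AlQuabeh et al. (2023), whose hypotheses are the differences $f(x)-f(x')$.

In round $t$ the learner holds $f_{t-1}$ and then receives $z_t\in\mathcal X\times\mathcal Y$. The all-pairs loss and the regret are

$$L_t(f)=\frac1{t-1}\sum_{i<t}\ell(f,z_t,z_i),\qquad \mathcal R_T(f)=\sum_{t=2}^T\big(L_t(f_{t-1})-L_t(f)\big).$$

We write $\mathcal R_T=\sup_{\|f\|_{\mathcal H}\le B}\mathcal R_T(f)$. An *adaptive* adversary chooses $z_t$ knowing the learner's state and all its past coin tosses.

For a compact set $E$, let $\rho_N(E)$ be the least radius for which $\lfloor N\rfloor$ closed balls cover $E$. We write $\rho_N=\rho_N(\{x_1,\dots,x_T\})$, so that $\rho_N\le\rho_N(\mathcal X)\le CN^{-1/d}$.

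Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d,r,\sigma,B,M$ and $|\mathcal Y|$. They may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$.

### 2.1 Assumptions

**Assumption 1 (Smoothness of order $r$).** For an integer $r\ge1$, all partial derivatives of $\varphi$ in $(u,u',x,x')$ of orders $0,\dots,r-1$ are bounded by $M$ and are $M$-Lipschitz.

**Assumption 2 (Convexity).** The function $\varphi$ is convex in $(u,u')$.

**Assumption 3 (Kernel).** $\mathcal G(x,x')=\exp(-\sigma^2\|x-x'\|^2/2)$ for some $\sigma>0$.

AlQuabeh et al. assume that the gradient of the loss is Lipschitz jointly in the model and the examples. For the full gradient, this is the case $r=2$. If only the gradient in the model is meant, subtracting $\varphi(0,0,z,z')$ gives the case $r=1$ and leaves the regret unchanged. The hinge loss has $r=1$, and the square and logistic losses satisfy Assumption 1 for every $r$.

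### 2.2 Preliminaries

Let $\psi:\mathbb B\to\mathbb R^D$ be a feature map with $\|\psi(x)\|\le1$. Put $f_w=\langle w,\psi(\cdot)\rangle$ and $\mathcal W=\{w:\|w\|\le2B\}$. We identify $w$ with $f_w$.

A buffer for round $t$ is a set of weights $a_1,\dots,a_{t-1}\ge0$ with sum $t-1$. Only examples of positive weight are stored. The buffer loss is the convex function

$$\bar L_t(w)=\frac1{t-1}\sum_{i<t}a_i\,\ell(w,z_t,z_i).$$

Projected gradient descent starts from $w_1=0$ and sets

$$w_t=\Pi_{\mathcal W}(w_{t-1}-\eta v_t),\qquad v_t\in\partial\bar L_t(w_{t-1}),\qquad \eta=\frac{B}{M\sqrt T}. \tag{2}$$

The next bound holds on every run, so it allows any dependence between the model and the buffer.

**Lemma 1.** Suppose that $\varphi$ is convex and $M$-Lipschitz in $(u,u')$. For all $w\in\mathcal W$ and all real $b_2,\dots,b_T$,

$$\sum_{t=2}^T\big(L_t(w_{t-1})-L_t(w)\big)\le3BM\sqrt T+2\sum_{t=2}^T\sup_{w'\in\mathcal W}\big|\bar L_t(w')-L_t(w')-b_t\big|.$$

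The proof is in Appendix A.1.

## 3 Proposed Method

The method has two parts: a finite feature map for the model, and a weighted buffer for the history.

### 3.1 Mapping to a Finite Feature Space

For a multi-index $\alpha\in\mathbb N^d$, let

$$e_\alpha(x)=e^{-\sigma^2\|x\|^2/2}\,\sigma^{|\alpha|}x^\alpha/\sqrt{\alpha!}.$$

Then $\mathcal G(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$. We use the Taylor features of Cotter et al. (2011):

$$\psi=(e_\alpha)_{|\alpha|<k},\qquad k=\lceil\max(e^2\sigma^2,\,2\ln T)\rceil. \tag{3}$$

Their number is $D\le k^d=O(\log^dT)$.

### 3.2 Online Moment-Preserving Sampling

We divide the history into *strata*. A stratum consists of at most $n=\lceil T/N\rceil$ nearby examples with the same label, where $N\le T$ is the cluster budget.

Let $\mu(x)$ be the vector of monomials of degree less than $r$, including the constant $1$. In each stratum $\mathcal C$ we maintain

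$$\sum_{i\in\mathcal C}a_i\,\mu(x_i)=\sum_{i\in\mathcal C}\mu(x_i), \tag{4}$$

and we keep the vectors $\mu(x_i)$ with $a_i>0$ linearly independent.

A new example enters with weight $1$. If the stored vectors become dependent, we apply the following **balancing step**. Take $v\ne0$, supported on the stored examples of $\mathcal C$, with $\sum_iv_i\mu(x_i)=0$. Since $\sum_iv_i=0$, the vector $v$ has entries of both signs. Put

$$\tau_+=\min_{v_i<0}a_i/|v_i|,\qquad\tau_-=\min_{v_i>0}a_i/v_i.$$

With probability $\tau_-/(\tau_++\tau_-)$, replace $a$ by $a+\tau_+v$. Otherwise replace it by $a-\tau_-v$. Then discard the examples of weight zero.

For $r=1$ this is reservoir sampling of one example per stratum. For $r=2$ it keeps at most $d+1$ examples, whose weighted mean is exactly the centroid of the stratum. In general, (4) cancels the Taylor polynomial of the loss on each stratum, so only the remainder is subject to sampling error.

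### 3.3 The Algorithm

**Algorithm 1.** Start with $w_1=0$, threshold $\varepsilon=1/T$, and no centres. For $t=1,\dots,T$:

1. Receive $z_t$. If $t\ge2$, update the model by (2).
2. If no centre is within distance $\varepsilon$ of $x_t$, do the following.
   - If there are already $N$ centres, delete them, close all strata, and double $\varepsilon$.
   - Make $x_t$ a centre.
3. Choose a nearest centre. Add $z_t$ with weight $1$ to the open stratum for that centre and the label $y_t$, opening one if there is none.
4. Apply the balancing step if it is needed. Close the stratum if it has received $n$ examples.

A closed stratum receives no more examples, and its weighted examples stay in the buffer.

**Lemma 2.** Algorithm 1 maintains nonnegative weights, equation (4) and linear independence. Each balancing step changes the weights by a vector of conditional mean zero. The threshold takes at most $P=\lceil\log_2(4T)\rceil$ values and never exceeds $\max(1/T,4\rho_N)$. The buffer size is

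$$s\le\binom{d+r-1}{d}(1+|\mathcal Y|P)\,N=O(N\log T).$$

A round therefore takes $O(sD)$ arithmetic operations and loss-gradient evaluations.

Call a function $F$ on $\mathbb B\times\mathcal Y$ *$\beta$-regular* if, for every $x_0\in\mathbb B$ and $y\in\mathcal Y$, some polynomial $p$ of degree less than $r$ satisfies $|F(x,y)-p(x)|\le\beta\|x-x_0\|^r$ on $\mathbb B$. Let $a_{t,i}$ and $\varepsilon_t$ be the weights and the threshold after round $t$. Define

$$\Delta_t(F)=\sum_{i\le t}(a_{t,i}-1)F(z_i).$$

**Lemma 3.** Fix a $\beta$-regular function $F$, a time $t\le T$ and $\Lambda>0$. Then $|\Delta_t(F)|\le2\beta\varepsilon_t^rt$ on every run. Against any adaptive adversary,

$$\Pr\Big(|\Delta_t(F)|>4\beta\varepsilon_t^{\,r}\sqrt{nt\Lambda}\Big)\le2Pe^{-\Lambda}.$$

An adaptive adversary can make the errors of different strata dependent. The proof uses only that one stratum changes in each round, and that its change has conditional mean zero. Both lemmas are proved in Appendix A.2.

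## 4 Regret Analysis

As in AlQuabeh et al. (2023), we split the regret at a model $w\in\mathcal W$:

$$\mathcal R_T(f)=\underbrace{\sum_{t=2}^T\big(L_t(w_{t-1})-L_t(w)\big)}_{T_1}+\underbrace{\sum_{t=2}^T\big(L_t(w)-L_t(f)\big)}_{T_2}.$$

Theorem 5 bounds $T_1$ and Lemma 7 bounds $T_2$. Adding them gives the main theorem.

**Theorem 4.** Let Assumptions 1–3 hold, and let $1\le N\le T$ and $0<\delta<1$. Run Algorithm 1 with the features (3) against any adaptive adversary. With probability at least $1-\delta$,

$$\mathcal R_T\le3BM\sqrt T+C\,T\rho_N^{\,r}\sqrt{\frac{\log^{d+1}T+\log(1/\delta)}{N}}+C.$$

**Remark.** Suppose that $\rho_N=O(N^{-1/d_0})$. This always holds with $d_0=d$, and it holds with a smaller $d_0$ for data on a compact smooth submanifold. The algorithm does not need to know $d_0$. Its regret is

$$O(\sqrt T)+\tilde O\big(Ts^{-1/2-r/d_0}\big),$$

which is $O(\sqrt T)$ for a buffer of size $s=\tilde O(T^{d_0/(d_0+2r)})$. For $r=2$ and $d_0=1,2,4$, this size is about $T^{1/5}$, $T^{1/3}$ and $T^{1/2}$ respectively. For the square and logistic losses, $O(T^\gamma)$ examples suffice for any fixed $\gamma>0$.

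### 4.1 Regret in the Approximated Space

**Theorem 5.** Let Assumptions 1 and 2 hold. Let $\psi:\mathbb B\to\mathbb R^D$ satisfy $\|\psi\|\le1$ and $\|\partial^\alpha\psi\|\le Q$ for $|\alpha|\le r$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies

$$T_1\le3BM\sqrt T+CT\rho_N^{\,r}\sqrt{\frac{D\log T+\log(1/\delta)}N}+C\qquad\text{for all }w\in\mathcal W.$$

Here $C$ may also depend on $Q$. The proof is in Appendix A.3.

On i.i.d. streams the buffer term can be avoided by using only the previous example, as in Yang et al. (2021). We record this to complete the comparison with (1).

**Proposition 6.** Let Assumptions 1 and 2 hold and let the stream be i.i.d. Run (2) with $\bar L_t(w)=\ell(w,z_t,z_{t-1})$. Then $\mathbb E\sup_{w\in\mathcal W}T_1\le C\sqrt T$.

The proof is in Appendix A.4. Together with Lemma 7, it gives $\mathbb E\mathcal R_T=O(\sqrt T)$ with one stored example and $O(\log^dT)$ features.

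### 4.2 Regret of the Kernel Approximation

**Lemma 7.** Under Assumptions 1 and 3, the features (3) satisfy the hypotheses of Theorem 5 with $Q\le C$. For every $f$ with $\|f\|_{\mathcal H}\le B$, there is $w\in\mathcal W$ such that $T_2\le2BM$ on every stream.

We next treat RFFs (Rahimi and Recht, 2007). Let $\mathcal G(x,x')=\mathbb E\cos(q^\top(x-x'))$, where $\mathbb E\,qq^\top\preceq\sigma^2I$. Draw independent copies $q_1,\dots,q_{D/2}$ of $q$ once, and use

$$\psi(x)=\sqrt{2/D}\,\big(\cos q_j^\top x,\ \sin q_j^\top x\big)_{j\le D/2}.$$

**Theorem 8.** Let Assumption 2 hold. Suppose that the gradient of $\varphi$ in $(u,u')$ has norm at most $M$ and is $M$-Lipschitz in $(u,u',x,x')$. Run Algorithm 1 with $r=1$ and these features on any stream fixed in advance. For every $f$ with $\|f\|_{\mathcal H}\le B$,

$$\mathbb E\,\mathcal R_T(f)\le C\Big(\sqrt T+\frac{T\rho_N}{\sqrt N}+T\sqrt{\frac{\log T}D}\Big).$$

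If $\sum_t\nabla L_t(f)=0$, the last term can be replaced by $T\log T/D$. The constant $C$ depends only on $B$, $M$ and $\sigma$.

Both results are proved in Appendix A.5.

**Remark.** The comparator in (1) is an unconstrained minimizer, so the second case applies to it whenever its norm is at most $B$. The first term of (1) is of order $T\|w^*\|_1^2d/D$ up to logarithms, and its proof takes every individual pairwise gradient to vanish at $w^*$. Theorem 8 needs only their weighted sum to vanish. It also has no factor $d$, and it uses the RKHS norm, which is at most $2\|w^*\|_1$.

### 4.3 Lower Bound for Limited Memory

An *$S$-bit learner* carries at most $S$ bits from one round to the next. It knows the loss and the round number. It has unlimited computation and free access to a random string that is independent of the stream. It may output any function with values in $[-3B,3B]$.

**Theorem 9.** Let Assumption 3 hold, and let $S\ge1$ and $r\ge1$ be integers.

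(a) For every compact $\mathcal X$ there is a loss satisfying Assumptions 1 and 2 such that every $S$-bit learner has, on some fixed stream,

$$\mathbb E\,\mathcal R_T\ge c\Big(\sqrt T+\frac{T\rho_{576S}(\mathcal X)^r}{\sqrt S}\Big).$$

(b) Suppose that $\mathcal X$ has nonempty interior and $S\le cT$. There is a loss satisfying Assumptions 1 and 2 that depends on $f$ only through $f(x)-f(x')$ and has the following property. Every $S$-bit learner whose outputs have RKHS norm at most $2B$ has $\mathbb E\mathcal R_T\ge cTS^{-1/2-r/d}$ on some fixed stream. In this part, $c$ may depend on $\mathcal X$.

Let $\mathcal R^*(T,S)$ be the minimax expected regret of $S$-bit learners on fixed streams, for the worst loss satisfying Assumptions 1 and 2.

**Corollary 10.** Under Assumption 3, for every compact $\mathcal X$ and $S\ge C\log^{d+1}T$,

$$c\Big(\sqrt T+\frac{T\rho_{576S}(\mathcal X)^r}{\sqrt S}\Big)\le\mathcal R^*(T,S)\le C\Big(\sqrt T+\frac{T\rho_{cS/\log^2T}(\mathcal X)^r}{\sqrt S}\,\log^{(d+3)/2}T\Big).$$

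In particular, if $\rho_N(\mathcal X)=\Theta(N^{-1/d_0})$, then $\mathcal R^*(T,S)=\tilde\Theta(\sqrt T+TS^{-1/2-r/d_0})$. The memory necessary and sufficient for regret $O(\sqrt T)$ is then $\tilde\Theta(T^{d_0/(d_0+2r)})$ bits.

The proofs are in Appendices A.6 and A.7.

**Remark.** On a full-dimensional set with $d>2r$, any learner with $\tilde O(\sqrt T)$ bits has worst-case regret at least $T^{3/4-r/(2d)-o(1)}$. So, against the RKHS ball, the rate $O(\sqrt T)$ drawn from (1) cannot extend to arbitrary streams with that much memory. The term $\sqrt T$ in part (a) is present even when every buffer gradient has variance zero. No such term appears in (1) because its proof bounds $L_t(w_t)$, the loss after the update.

## 5 Related Work

Zhao et al. (2011) introduced reservoir buffers for AUC maximization. Kar et al. (2013) identified the dependence between model and buffer and handled it by uniform convergence, which Lemma 1 follows. Gao et al. (2013) avoid a buffer for the linear square loss by storing two moments. Yang et al. (2021) showed that the previous example suffices for i.i.d. data. Proposition 6 combines their argument with that of Kar et al.

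The use of clustering in this problem is due to AlQuabeh et al. (2023). AlQuabeh, de Vazelhes and Gu (2024) state an $O(\sqrt T)$ bound for dependent streams with a constant-size buffer, in terms of norms of unconstrained minimizers. By Theorem 9, a guarantee of that strength cannot hold uniformly over the RKHS ball and all losses with $r=2$ when $d>4$ and the memory is $\tilde O(\sqrt T)$ bits.

Our buffer builds on known ideas. The exponent $1/2+r/d$ is Bakhvalov's (1959) rate for randomized integration. Random selection that preserves the barycentre of each small cell appears in Bourgain and Lindenstrauss (1988) and Matoušek (1996). Li, Lin and Woodruff (2023) extended it to higher moments and to streams, and proved tight bit bounds for $\ell_p$ subspace sketches and linear SVM point queries. Theirs is the closest work in technique, but it concerns evaluating those particular objectives and does not treat regret. Karnin and Liberty (2019) give streaming coresets for analytic losses. The balancing step is a sequential form of the cube method (Deville and Tillé, 2004; Chauvet and Tillé, 2006), and threshold doubling comes from Charikar et al. (1997).

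Robustness to adaptive streams was studied for uniform sampling by Ben-Eliezer and Yogev (2020), and for merge-and-reduce coresets by Braverman et al. (2021). Lemma 3 proves it directly for the balancing step.

Lemma 7 is standard, and Jézéquel et al. (2019) used Taylor features for online regression. The spectral argument in Theorem 8 follows Bach (2017) and Avron et al. (2017). The lower bound is in the style of one-way communication bounds for Hamming distance (Jayram et al., 2008). Gopalan et al. (2025) study the related problem of estimating the mean of a bivariate function with two-way communication.

## 6 Conclusion

On arbitrary streams, a memory of $S$ bits costs about $T\rho_S^{\,r}/\sqrt S$ in all-pairs regret. A stratified buffer that preserves moments attains this cost without any independence assumption, and no other use of memory does substantially better.

The constants and logarithmic factors in Theorem 4 depend on the ambient dimension. The lower bound concerns the worst loss of each smoothness order, so particular losses can be easier. The exact trade-off for kernels of finite smoothness remains open. We have not evaluated the algorithm experimentally.

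## References

- H. AlQuabeh, B. Mukhoty, B. Gu. Variance reduced online gradient descent for kernelized pairwise learning with limited memory. ACML, 2023. arXiv:2310.06483.
- H. AlQuabeh, W. de Vazelhes, B. Gu. Limited memory online gradient descent for kernelized pairwise learning with dynamic averaging. AAAI, 2024. arXiv:2402.01146.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.
- O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS, 2020.
- J. Bourgain, J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. Israel J. Math., 1988.
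- V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal, S. Zhou. Adversarial robustness of streaming algorithms through importance sampling. NeurIPS, 2021.
- M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. STOC, 1997.
- G. Chauvet, Y. Tillé. A fast algorithm for balanced sampling. Computational Statistics, 2006.
- A. Cotter, J. Keshet, N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.
- J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. Biometrika, 2004.
- W. Gao, R. Jin, S. Zhu, Z.-H. Zhou. One-pass AUC optimization. ICML, 2013.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. Theory of Computing, 2008.
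- R. Jézéquel, P. Gaillard, A. Rudi. Efficient online learning with kernels for adversarial large scale problems. NeurIPS, 2019.
- P. Kar, B. Sriperumbudur, P. Jain, H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. ICML, 2013.
- Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.
- Y. Li, H. Lin, D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. Acta Math., 1996.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Z. Yang, Y. Lei, P. Wang, T. Yang, Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. NeurIPS, 2021.
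- P. Zhao, S. C. H. Hoi, R. Jin, T. Yang. Online AUC maximization. ICML, 2011.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

All predictions lie in $[-2B,2B]$, where the subgradients of $\varphi$ in $(u,u')$ have norm at most $M$. Hence $\|v_t\|\le\sqrt2M$. As in Zinkevich (2003), convexity and nonexpansiveness of the projection give

$$\bar L_t(w_{t-1})-\bar L_t(w)\le\frac{\|w_{t-1}-w\|^2-\|w_t-w\|^2}{2\eta}+\eta M^2.$$

Summing over $t$ yields

$$\sum_{t=2}^T\big(\bar L_t(w_{t-1})-\bar L_t(w)\big)\le\frac{2B^2}\eta+\eta M^2T=3BM\sqrt T. \tag{5}$$

Now replace $\bar L_t$ by $L_t+b_t$ at both $w_{t-1}$ and $w$. The numbers $b_t$ cancel, and each replacement costs at most the supremum in the statement. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Adding an example with weight $1$ preserves (4), and so does moving along $v$. By the definition of $\tau_\pm$, the weights stay nonnegative and some index with $v_i\ne0$ gets weight zero. The vectors were independent before the arrival, so the dependence $v$ is unique up to scale. Removing that index therefore restores independence. The mean change is

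$$\frac{\tau_-\tau_+-\tau_+\tau_-}{\tau_++\tau_-}\,v=0.$$

When $\varepsilon$ is about to be doubled, the $N$ centres and $x_t$ are $N+1$ points of the stream at pairwise distances greater than $\varepsilon$. Two of them lie in one ball of an optimal cover, so $2\varepsilon<4\rho_N\le4$. This proves the bound on the threshold. It also shows that the threshold belongs to the fixed set $\{2^j/T:0\le j<P\}$.

At most $T/n\le N$ strata receive $n$ examples. For each value of the threshold, at most $N|\mathcal Y|$ other strata are opened. Each stratum stores at most $\binom{d+r-1}d$ examples, since this is the length of $\mu(x)$. ∎

**Lemma 3.** Fix one of the $P$ possible thresholds $\varepsilon$, and put $\omega=\beta\varepsilon^r$. Consider only the strata opened while the threshold is at most $\varepsilon$. On the event $\varepsilon_t=\varepsilon$, these are all the strata present at time $t$.

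For such a stratum $\mathcal C_j$ and a time $l\le t$, let

$$X_j(l)=\sum_{i\in\mathcal C_j,\ i\le l}(a_{l,i}-1)F(z_i),$$

which is zero before the stratum opens. Let $n_j\le n$ be its number of members at time $t$.

The members share a label and lie within $\varepsilon$ of one centre. Hence $F$ is within $\omega$ of a polynomial of degree less than $r$ on them. By (4), that polynomial contributes nothing to $X_j(l)$. The weights are nonnegative and sum to the number of members, so

$$|X_j(l)|\le2\omega n_j,\qquad\sum_j|X_j(t)|\le2\omega t,\qquad\sum_jX_j(t)^2\le4\omega^2nt. \tag{6}$$

This proves the first claim. If $t\le4n\Lambda$, then $2\omega t\le4\omega\sqrt{nt\Lambda}$, and the second claim follows too.

Assume that $t>4n\Lambda$, and put $\lambda=\frac1{2\omega}\sqrt{\Lambda/(nt)}$. Then $|\lambda X_j(l)|\le\sqrt{n\Lambda/t}<1/2$. Define

$$Z_l=\prod_j\big(1+\lambda X_j(l)\big)>0.$$

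Condition on the past and on $z_l$. This determines which stratum receives $z_l$, and only that stratum's factor can change. Inserting $z_l$ with weight $1$ leaves the factor unchanged. The balancing step changes it by an amount of mean zero. Thus $(Z_l)$ is a martingale and $\mathbb EZ_t=1$.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, (6) gives

$$\ln Z_t\ge\lambda\sum_jX_j(t)-4\lambda^2\omega^2nt=\lambda\sum_jX_j(t)-\Lambda.$$

By Markov's inequality, $\ln Z_t\le\Lambda$ with probability at least $1-e^{-\Lambda}$. On that event,

$$\sum_jX_j(t)\le2\Lambda/\lambda=4\omega\sqrt{nt\Lambda}.$$

Apply the same argument to $-F$, and take a union bound over the $P$ thresholds. ∎

### A.3 Proof of Theorem 5

For $w\in\mathcal W$ and $z\in\mathbb B\times\mathcal Y$, let $F_{w,z}=\ell(w,z,\cdot)$. The derivatives of $f_w$ up to order $r$ are bounded by $2BQ$. By Assumption 1 and the chain rule, the derivatives of order $r-1$ of

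$$x'\mapsto\varphi\big(f_w(x),f_w(x'),z,(x',y')\big)$$

are $C$-Lipschitz on $\mathbb B$. By Taylor's theorem, every $F_{w,z}$ is $\beta$-regular for one constant $\beta\le C$. Moreover, for $z$ and $\tilde z$ with the same label,

$$\|F_{w,z}-F_{\tilde w,\tilde z}\|_\infty\le C\big(\|w-\tilde w\|+\|x-\tilde x\|\big).$$

Take $1/T$-nets of $\mathcal W$ and $\mathbb B$. They give a fixed family of at most $|\mathcal Y|(CT)^{D+d}$ functions $F_{w,z}$ that approximates all the others within $C/T$.

Apply Lemma 3 to every member of this family and every $t\le T$, with $\Lambda=CD\log T+\log(1/\delta)$. For large enough $C$, all these bounds hold together with probability at least $1-\delta$. We work on this event.

Since $|\Delta_t(F)|\le2t\|F\|_\infty$, the bounds extend to every $F_{w,z}$ with an additional error $Ct/T$. In particular they apply to the adaptively chosen $z_t$ in

$$\bar L_t(w)-L_t(w)=\frac{\Delta_{t-1}(F_{w,z_t})}{t-1}.$$

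If $\varepsilon_{t-1}=1/T$, the first claim of Lemma 3 bounds this by $C/T$ in absolute value. Otherwise $\varepsilon_{t-1}\le4\rho_N$ by Lemma 2. In both cases,

$$\sup_{w\in\mathcal W}|\bar L_t(w)-L_t(w)|\le C\rho_N^{\,r}\sqrt{\frac{n\Lambda}{t-1}}+\frac CT.$$

Sum over $t$, using $\sum_{t=2}^T(t-1)^{-1/2}\le2\sqrt T$ and $n\le2T/N$. Lemma 1 with $b_t=0$ completes the proof. ∎

### A.4 Proof of Proposition 6

We use the vector-contraction inequality of Maurer (2016). Let $H_j$ be real functions and $\phi_j$ be $\ell_2$-valued functions on a countable set, with $|H_j(w)-H_j(w')|\le\|\phi_j(w)-\phi_j(w')\|$. Then, for independent uniform signs $\xi_j$ and $\xi_{jl}$,

$$\mathbb E\sup_w\sum_j\xi_jH_j(w)\le\sqrt2\,\mathbb E\sup_w\sum_{j,l}\xi_{jl}\phi_j(w)_l.$$

Suppose that $H_j(0)=0$ and $|H_j(w)-H_j(w')|\le\Gamma_j\|P_j(w-w')\|$ on $\mathcal W$, where $P_j$ is an orthogonal projection of rank at most three. Apply the inequality on a countable dense subset of $\mathcal W$, with $\phi_j(w)$ the coordinates of $\Gamma_jP_jw$ in an orthonormal basis of the range of $P_j$. Inserting an absolute value costs a factor of two, because $H_j(0)=0$. The Cauchy–Schwarz and Jensen inequalities then give

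$$\mathbb E\sup_{w\in\mathcal W}\Big|\sum_j\xi_jH_j(w)\Big|\le2\sqrt2\cdot2B\Big(3\sum_j\Gamma_j^2\Big)^{1/2}\le10B\Big(\sum_j\Gamma_j^2\Big)^{1/2}. \tag{7}$$

Subtract $\ell(0,z,z')$ from the loss. This changes neither the iterates nor the regret. Let $R(w)=\mathbb E\ell(w,z,z')$ for independent examples $z,z'$, and let $R_*=\min_{\mathcal W}R$. By symmetrization and (7), for each fixed $z$,

$$\mathbb E\sup_w\Big|\frac1m\sum_{i\le m}\ell(w,z,z_i)-\mathbb E_{z'}\ell(w,z,z')\Big|\le\frac C{\sqrt m}. \tag{8}$$

The same bound holds with the two example arguments exchanged.

Apply (8) conditionally on $z_t$. Since $z_t$ is independent of $w_{t-1}$,

$$\mathbb E\sum_tL_t(w_{t-1})\le\sum_t\mathbb ER(w_{t-1})+C\sqrt T.$$

The exchanged form of (8) and Jensen's inequality bound $\mathbb E\sup_w|\sum_t(\mathbb E_{z'}\ell(w,z_t,z')-R(w))|$ by $C\sqrt T$. Together with (8), this gives

$$\mathbb E\inf_w\sum_tL_t(w)\ge(T-1)R_*-C\sqrt T.$$

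Finally, put $w_0=0$. The model $w_{t-2}$ is independent of $(z_{t-1},z_t)$ and lies within $\sqrt2M\eta$ of $w_{t-1}$. Both $\ell$ and $R$ are $\sqrt2M$-Lipschitz in $w$, so

$$\mathbb ER(w_{t-1})\le\mathbb E\ell(w_{t-1},z_t,z_{t-1})+4M^2\eta.$$

Applying (5) at a minimizer of $R$ yields $\sum_t\mathbb ER(w_{t-1})\le(T-1)R_*+7BM\sqrt T$. Combining the three estimates proves the proposition. ∎

### A.5 Proofs of Lemma 7 and Theorem 8

**Lemma 7.** The full sequence $\Phi=(e_\alpha)_\alpha$ is a feature map for $\mathcal G$, and $\psi$ is a coordinate projection of it. Hence $\|\psi\|\le1$. For $|\alpha|\le r$,

$$\|\partial^\alpha\psi(x)\|^2\le\|\partial^\alpha\Phi(x)\|^2=\partial_x^\alpha\partial_{x'}^\alpha\mathcal G(x,x')\big|_{x'=x}\le C.$$

For $x\in\mathbb B$, the omitted coordinates have squared norm

$$e^{-\sigma^2\|x\|^2}\sum_{j\ge k}\frac{(\sigma^2\|x\|^2)^j}{j!}\le\frac{\sigma^{2k}}{k!}\le\Big(\frac{e\sigma^2}k\Big)^k\le e^{-k}\le T^{-2}.$$

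Write $f=\langle\tilde w,\Phi(\cdot)\rangle$ with $\|\tilde w\|\le B$, and let $w$ be the truncation of $\tilde w$. Then $|f-f_w|\le B/T$ on $\mathbb B$, so $T_2\le2BM$. ∎

**Theorem 8.** *The term $T_1$.* The stream is fixed, so the strata are deterministic. Fix a round $t$. A stratum $j$ with $n_j$ members stores one uniformly distributed member $z_{I_j}$ with weight $n_j$. The indices $I_j$ are independent of each other and of the features.

Let $I_j'$ be independent copies of these indices, and put

$$F_w=\ell(w,z_t,\cdot)-\ell(0,z_t,\cdot),\qquad H_j(w)=n_j\big(F_w(z_{I_j})-F_w(z_{I_j'})\big).$$

The gradient of $H_j$ lies in the span of $\psi(x_t)$, $\psi(x_{I_j})$ and $\psi(x_{I_j'})$. By the hypothesis on $\varphi$, its norm on $\mathcal W$ is at most

$$\Gamma_j=Cn_j\big(\|x_{I_j}-x_{I_j'}\|+\|\psi(x_{I_j})-\psi(x_{I_j'})\|\big).$$

We have $\mathbb E\|\psi(x)-\psi(x')\|^2=2-2\mathcal G(x,x')\le\sigma^2\|x-x'\|^2$, and every stratum has diameter at most $2\varepsilon_T$. Hence $\mathbb E\sum_j\Gamma_j^2\le C\varepsilon_T^2n(t-1)$.

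Take $b_t=\bar L_t(0)-L_t(0)$. Symmetrization and (7) give

$$\mathbb E\sup_w|\bar L_t(w)-L_t(w)-b_t|\le C\varepsilon_T\sqrt{n/(t-1)}.$$

By Lemmas 1 and 2, $\mathbb E\sup_wT_1\le C(\sqrt T+T\rho_N/\sqrt N)$.

*The term $T_2$.* The choice $w=0$ always gives $T_2\le2BMT$, so we may assume that $D\ge64\ln T$.

Let $c_i=1+\sum_{t=i+1}^T1/(t-1)$. This bounds the total weight of the pairs that contain $z_i$, and $\sum_ic_i\le2T$. Let $K_{ij}=\sqrt{c_ic_j}\,\mathcal G(x_i,x_j)$, and let $\Psi$ have rows $\sqrt{c_i}\,\psi(x_i)^\top$. Then $\hat K=\Psi\Psi^\top$ is the average of $D/2$ independent positive semidefinite matrices $K_l$, each with mean $K$ and trace at most $2T$.

Put $\lambda=128T\ln T/D\le2T$. The matrices

$$(K+\lambda I)^{-1/2}(K_l+\lambda I)(K+\lambda I)^{-1/2}$$

have mean $I$ and norm at most $4T/\lambda$. We apply the matrix Chernoff bound (Tropp, 2012). For $m$ independent positive semidefinite $T\times T$ matrices with mean $I$ and norm at most $U$, it states that their average has an eigenvalue below $1/2$ with probability at most $Te^{-m/(8U)}$. Here $m/(8U)=2\ln T$. Thus, with probability at least $1-1/T$,

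$$\hat K+\lambda I\succeq\tfrac12(K+\lambda I).$$

Outside this event we take $w=0$, which contributes at most $2BM$ in expectation.

Let $E:\mathcal H\to\mathbb R^T$ be the map $g\mapsto(\sqrt{c_i}\,g(x_i))_i$, and let $v=Ef$. Since $EE^*=K$, we have $v^\top(K+\lambda I)^{-1}v\le B^2$. On the event above, the ridge regression identity gives

$$\min_w\Big(\|w\|^2+\frac{\|\Psi w-v\|^2}\lambda\Big)=v^\top(\hat K+\lambda I)^{-1}v\le2B^2.$$

The minimizer $w$ lies in $\mathcal W$, and its errors $\zeta_i=f_w(x_i)-f(x_i)$ satisfy $\sum_ic_i\zeta_i^2\le2\lambda B^2$. Therefore

$$T_2\le M\sum_ic_i|\zeta_i|\le2BM\sqrt{T\lambda},$$

which proves the first bound.

For the second bound, view the total loss as a function of the $T$ predictions. Let $\gamma_i$ be its partial derivative in the $i$-th prediction at $(f(x_i))_i$. Smoothness gives

$$T_2\le\sum_i\gamma_i\zeta_i+\frac M2\sum_ic_i\zeta_i^2.$$

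The condition $\sum_t\nabla L_t(f)=0$ says that $\sum_i\gamma_i\mathcal G(x_i,\cdot)=0$. It follows that $\sum_i\gamma_if(x_i)=0$ and

$$\mathbb E\Big\|\sum_i\gamma_i\psi(x_i)\Big\|^2=\sum_{i,j}\gamma_i\gamma_j\mathcal G(x_i,x_j)=0.$$

So $\sum_i\gamma_i\zeta_i=0$ almost surely, and $T_2\le MB^2\lambda$. ∎

### A.6 Proof of Theorem 9

We use Khintchine's inequality: $\mathbb E|\sum_j\xi_jv_j|\ge\|v\|/\sqrt2$ for independent uniform signs $\xi_j$. It suffices to prove each bound for a random stream that is independent of the learner. For part (a) we obtain the two terms separately and use the loss that gives the larger one.

*The term $\sqrt T$.* Take $\varphi=-cyu$, with $c$ small enough for Assumption 1. Present one input $x$ with independent uniform labels in $\{\pm1\}$. The learner's expected loss is zero. The better of $\pm B\,\mathcal G(x,\cdot)$ has expected total loss at most $-cB\sqrt{(T-1)/2}$. This loss does not depend on $z'$, so every buffer gradient has variance zero.

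*The loss for the memory term.* Let $J$ be a power of two with $144S\le J<288S$. Put $h=\rho_{2J}(\mathcal X)$, so that $\rho_{576S}(\mathcal X)\le h\le1$. If $h=0$ or $J>T/2$, the memory term is at most $24\sqrt T$ and we are done.

Otherwise, farthest-point selection gives $2J$ points $p_1,\dots,p_J,p_1',\dots,p_J'$ of $\mathcal X$ at pairwise distances at least $h$. Let $A$ be a $J\times J$ Hadamard matrix, so its entries are $\pm1$ and $A^\top A=JI$. Let $\chi$ be a fixed smooth function with $\chi(0)=1$, supported in the open ball of radius $1/2$. Define

$$g(x,x')=\sum_{b,j}A_{bj}\,\chi\Big(\frac{x-p_b}h\Big)\chi\Big(\frac{x'-p_j'}h\Big),\qquad\varphi(u,u',z,z')=-c_1h^r\,y'\,g(x,x')\,u.$$

The summands of $g$ have disjoint supports, and $h\le1$. Hence the derivatives of $h^rg$ up to order $r$ are bounded by $C$, and Assumption 1 holds for a small constant $c_1$. Assumption 2 holds because $\varphi$ is linear in $u$. Adding a constant makes the loss nonnegative without changing the regret.

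*The stream.* Draw $\theta\in\{\pm1\}^J$ and $b\in\{1,\dots,J\}$ uniformly and independently. Let $\nu=\lfloor T/(2J)\rfloor\ge T/(4J)$. In the first $\nu J$ rounds, present each example $(p_j',\theta_j)$ exactly $\nu$ times. In all later rounds, present $(p_b,1)$.

Since $g(p_j',\cdot)=0$, the loss is zero in the first part. Since $g(p_b,p_b)=0$ and $g(p_b,p_j')=A_{bj}$, for $t>\nu J$ we have

$$L_t(f)=-\kappa_t\,(A\theta)_b\,f(p_b),\qquad\kappa_t=\frac{c_1h^r\nu}{t-1},\qquad\sum_{t>\nu J}\kappa_t\ge\frac{c_1h^rT}{8J}.$$

*The learner's gain.* Fix the learner's random string. Its state $\Sigma$ after $\nu J$ rounds is a function of $\theta$ with at most $2^S$ values. Let $m_j=\mathbb E[\theta_j\mid\Sigma]$. Pinsker's inequality and the independence of the $\theta_j$ give

$$\tfrac12\mathbb E\|m\|^2\le\sum_jI(\theta_j;\Sigma)\le I(\theta;\Sigma)\le S\ln2\le S,$$

where $I$ denotes mutual information.

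Every later output is a function of $(\Sigma,b)$, and $b$ is independent of $(\theta,\Sigma)$. Using $A^\top A=JI$, we obtain

$$\mathbb E\big[(A\theta)_bf_{t-1}(p_b)\big]=\mathbb E\big[(Am)_bf_{t-1}(p_b)\big]\le3B\big(\mathbb E(Am)_b^2\big)^{1/2}=3B\big(\mathbb E\|m\|^2\big)^{1/2}\le3B\sqrt{2S}.$$

*The comparator's gain.* The function $f=B\operatorname{sign}((A\theta)_b)\,\mathcal G(p_b,\cdot)$ has norm at most $B$, and

$$\mathbb E\big[(A\theta)_bf(p_b)\big]\ge B\sqrt{J/2}\ge6B\sqrt{2S}.$$

The learner's gain is therefore at most half of $B\sqrt{J/2}$, and

$$\mathbb E\mathcal R_T\ge\frac{c_1h^rT}{8J}\cdot\frac B2\sqrt{\frac J2}\ge\frac{cT\rho_{576S}(\mathcal X)^r}{\sqrt S}.$$

Averaging over the random string proves (a).

*Part (b).* Choose two distinct interior points $p,p'$ of $\mathcal X$, and let $f_0=\mathcal G(p,\cdot)$. There are disjoint closed balls $U,U'\subset\mathcal X$ around them and a constant $c_0>0$ such that $f_0(x)-f_0(x')\ge c_0$ on $U\times U'$.

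Let $J$ be the least power of two with $J\ge256S/c_0^2$. The condition $S\le cT$ ensures that $J\le T/2$. Choose the $p_b$ in $U$ and the $p_j'$ in $U'$, at pairwise distances at least $h=cJ^{-1/d}$. Use the same stream, and replace the factor $u$ in the loss by $u-u'$. For $t>\nu J$,

$$L_t(f)=-\kappa_t\sum_jA_{bj}\theta_j\big(f(p_b)-f(p_j')\big).$$

The columns of $A$ are orthogonal and $\mathcal G(x,x)=1$, so

$$\mathbb E_b\Big\|\sum_jA_{bj}m_j\,\mathcal G(p_j',\cdot)\Big\|_{\mathcal H}^2=\|m\|^2.$$

For a learner with outputs of norm at most $2B$, the terms in $f(p_b)$ and in $f(p_j')$ thus each contribute at most $2B\sqrt{2S}$ to the expected value of the sum over $j$. For the better of $\pm Bf_0$, that expected value is at least $Bc_0\sqrt{J/2}\ge8B\sqrt{2S}$. As before,

$$\mathbb E\mathcal R_T\ge cTh^r/\sqrt J\ge cTS^{-1/2-r/d}.\qquad∎$$

### A.7 Proof of Corollary 10

The lower bound is Theorem 9(a). For the upper bound, we implement Algorithm 1 with finitely many bits.

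*Inputs.* Round each coordinate of each input towards zero to a multiple of $1/T$, and run the algorithm on the rounded stream, which stays in $\mathbb B$. All comparators and all $f_w$ are $C$-Lipschitz, so the regret changes by at most $C$. The covering radius grows by at most $\sqrt d/T$. With $\delta=1/T$, this changes the bound of Theorem 4 by at most a constant factor and an additive $C\sqrt T$.

*Weights.* The stored vectors $\mu(x_i)$ of a stratum are independent, so its weights are the unique solution of (4) on their support. After multiplication by $T^{r-1}$, this is an integer system of constant size whose entries are at most $T^r$ in absolute value. By Cramer's rule, each weight is a rational number with $O(\log T)$ bits. The weights can therefore be stored exactly.

*Model.* After each update, round the coordinates of $w_t$ towards zero to multiples of $1/(T^2D)$. The model stays in $\mathcal W$ and moves by at most $T^{-2}$. This adds at most $T\cdot8BT^{-2}/(2\eta)\le C$ to (5).

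The whole state, including centres and counters, takes $O((N\log T+D)\log T)$ bits. For $S\ge C\log^{d+1}T$, we may take $N=\min(T,\lfloor cS/\log^2T\rfloor)$. If $N=T$, the stream has $\rho_N=0$. Otherwise we use $\rho_N\le\rho_N(\mathcal X)$. The regret never exceeds $CT$, so Theorem 4 with $\delta=1/T$ gives the stated bound in expectation. ∎
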